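# The Limits of Evading Local Link Prediction: How Well Many Relations Can Be Hidden in a Sparse Random Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Members of a social network can obscure their private relationships by rewiring their public ones. Waniek et al. proved that doing so optimally is NP-hard for nine local similarity indices, and proposed two heuristics. We ask how much any strategy can achieve, as measured by the area under the ROC curve (AUC). We prove a lower bound for uniformly random hidden links in sparse networks. We then match it in a model of random overlapping groups, which includes Erdős–Rényi networks, when the average number $\Delta$ of hidden links per node is a large constant.

For seven of the indices, the budget needed to bring the AUC of $h$ hidden links down to a fixed $a<1/2$ is asymptotically $J(a)h/\ln\Delta$, for an explicit function $J$. A local heuristic that only adds edges attains this budget. With a budget of $\beta h$, the optimal AUC is $\Delta^{-\beta}$ up to logarithmic factors, whereas removals alone cannot beat $1/2$ in the limit. When hidden links have common neighbours, the other two indices are strictly more tolerant, and pushing them below $1/2$ requires both adding and removing edges.

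## Introduction

A relationship that is never declared can still be inferred from those that are. Link prediction algorithms make such inferences by ranking disconnected pairs according to a similarity index, such as their number of mutual friends [1]. Keeping a relationship private may therefore require changing other connections as well.

Waniek et al. [2] formalized this task as the problem of *Evading Link Prediction*, in which evaders modify a limited number of edges to lower their hidden links in a seeker's ranking. They proved it NP-hard for nine local indices and proposed two heuristics: CTR, which removes edges, and OTC, which adds them. In their simulations removal appeared more effective, and combining the two brought no evident benefit.

Related work has concentrated on computing attacks. Zhou et al. [3] gave hardness results and tractable cases for minimizing scores by deletions. Dey and Medya [4] studied parameterized complexity and gave a 2-approximation for eliminating all common neighbours. Yu et al. [5] developed heuristic and evolutionary attacks. These results do not give the *value* of the optimum, which is what limits any improvement on CTR and OTC.

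We address two questions: (i) how low can a given budget drive the AUC? and (ii) which modifications achieve this? We answer both asymptotically for the nine indices of [2], in sparse random networks with many hidden links per node. Informally, a rewiring that sends the hidden links to the bottom of the ranking must contain a partial description of them. We show that a local index can read at most about $\ln\Delta$ nats of this description from each added edge, however large the network is, and that this rate is attainable. To our knowledge, these are the first matching bounds on the optimal AUC in the problem of [2].

The closest combinatorial work concerns covering all non-edges of a graph by independent sets. Davoodi et al. [6], adapting an argument of Alon, bound the total size of such a cover, and Joos and Mattos [7] bound the number of sets for random graphs. We need sharp constants for partial covers, and a lower bound that also applies when the sets are not independent.

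## Results

### Theoretical Analysis

Let $G=(V,E)$ be a network on $n$ nodes, and let $H$ be the set of non-edges to be hidden. A *rewiring* removes edges of $G$ and adds non-edges outside $H$. In the rewired network, the *rank* of $e\in H$ is the fraction of non-edges outside $H$ that score below $e$, with ties counted as one half. The AUC is the average rank over $H$.

Write $d(v)$ for the degree of $v$, and $N(v,w)$ for the common neighbours of $v$ and $w$.

**Definition 1 (Monotone Index).** An index $s$ is *monotone* if, in every network, $s(v,w)\le s(v',w')$ for any two non-edges with $d(v)=d(v')$, $d(w)=d(w')$ and $N(v,w)\subseteq N(v',w')$.

The nine indices of [2] are monotone (Section S1). We divide them into two sets:

- $\mathcal S_1$: Common Neighbours, Salton, Jaccard, Sørensen, Hub Promoted, Hub Depressed and Leicht-Holme-Newman;
- $\mathcal S_2$: Adamic-Adar and Resource Allocation.

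For $\theta>0$, consider the density $g_\theta(u)=\theta e^{-\theta u}/(1-e^{-\theta})$ on $[0,1]$. Each $a\in(0,1/2)$ is the mean of exactly one $g_\theta$, and we set

$$J(a)=\int_0^1 g_\theta\ln g_\theta=\max_{\vartheta\ge0}\Big(-\vartheta a-\ln\int_0^1e^{-\vartheta u}\,du\Big).\tag{1}$$

The function $J$ decreases continuously from $\infty$ to $0$. Let $\Psi$ be its inverse. Taking $\vartheta=1/a$ in (1) shows that $\Psi(c)\ge e^{-c-1}$.

Throughout, "with high probability" and $o(1)$ refer to $n\to\infty$ with all other parameters fixed. We write $o_\Delta(1)$ for an error bounded by a function of $\Delta$ that vanishes as $\Delta\to\infty$, and $\eta$ for the binary entropy in nats. The following lower bound is proved in Section S3.

**Theorem 1.** *Fix $\Delta\ge1$, $D,\beta\ge0$ and $\varepsilon\in(0,1/2)$. Let $H$ be formed by $h=\lfloor\Delta n/2\rfloor$ independent uniform pairs of nodes, discarding loops and repetitions. Put*

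$$I=\beta\ln\frac{50(1+\beta\Delta)}{\varepsilon^3}+\frac2\Delta\ln\big(e(2+D+\beta\Delta)\big).$$

*With high probability, the bound*

$$\mathit{AUC}\ \ge\ (1-\varepsilon)^2\,\Psi\Big(\frac{I+\eta(\varepsilon)}{1-\varepsilon}\Big)-o(1)$$

*holds simultaneously for every network disjoint from $H$ with average degree at most $D$ and maximum degree at most $n^{2/3}$, every rewiring with at most $\beta h$ additions and any number of removals, and every monotone index.*

The theorem allows the network to depend on $H$, and the evaders to have full knowledge and unlimited computing power. We show that it is tight in the following model, a simple relative of Newman's clustered random graphs [8].

**Definition 2 (Random Group Network).** Fix an integer $k\ge0$, a number $p\in(0,1)$ and $\Delta\ge1$. Let $h=\lfloor\Delta n/2\rfloor$. Draw $\lceil h/p\rceil$ independent *groups*, each a sequence of $k+2$ independent uniform nodes. The *true network* joins every two distinct members of a group. For $i\le h$, let $e_i$ be the pair of the first two members of group $i$. These pairs, without loops, form $H$, and $G$ is the true network with $H$ deleted.

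Almost every hidden link has exactly $k$ common neighbours. For $k\ge1$, all nine indices start with an AUC of $1-o(1)$. For $k=0$ we obtain an Erdős–Rényi network with a random fraction $p$ of its links hidden, which is one of the benchmarks of [2].

Let $\mathrm{OPT}(b)$ be the smallest AUC attainable with at most $b$ modifications. Let $\mathrm{OPT}^+(b)$ and $\mathrm{OPT}^-(b)$ be the optima with additions only and with removals only.

### The THS Heuristic

Our heuristic, THS (*Tilted-Hub-Selection*), only adds edges. Like OTC, it raises the scores of innocent pairs. Unlike OTC, it allows hidden links to gain common neighbours, and controls how many they gain.

A constant number of nodes serve as *hubs*. The others are divided into classes, and of any two classes one *leads* and the other *follows*. A leader befriends random hubs and reports its random choices to its *partners*, that is, the nodes with which it has a hidden link. A follower then selects hubs so that its partners tend to share fewer with it than strangers do. No node needs any other information about the network, and the total work is linear in $n$ for fixed $\Delta$. The rule is specified in *Materials and Methods*.

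The next theorem, proved in Section S4, shows that this rule is asymptotically optimal.

**Theorem 2.** *Fix $k$, $p$ and $c>0$. Let $s\in\mathcal S_1$, or let $k=0$ and $s\in\mathcal S_2$. In a random group network, with high probability,*

$$\mathrm{OPT}(ch/\ln\Delta)=\Psi(c)+o_\Delta(1).$$

*Moreover, for every $a>\Psi(c)$ and all sufficiently large $\Delta$, with high probability THS adds at most $ch/\ln\Delta$ edges and achieves an AUC of at most $a$ against all these indices at once.*

For example, as $\Delta\to\infty$, an AUC of $1/4$ costs about $0.41h/\ln\Delta$ modifications, and an AUC of $1/10$ costs about $1.30h/\ln\Delta$. Both are a vanishing fraction of one modification per hidden link.

### Attack Tolerance Results

We now consider budgets proportional to $h$, such as the budget $4|H|$ used in [2]. Write $f\approx\Delta^{-\beta}$ if the two sides differ by a factor of at most $(\ln\Delta)^C$, where $C$ depends only on $k$, $p$ and $\beta$. The following theorem is proved in Section S5.

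**Theorem 3.** *Fix $k$, $p$ and $\beta>0$. For sufficiently large $\Delta$, a random group network satisfies the following with high probability.*

*(a) If $s\in\mathcal S_1$, or if $k=0$ and $s\in\mathcal S_2$, then $\mathrm{OPT}(\beta h)\approx\Delta^{-\beta}$ and $\mathrm{OPT}^+(\beta h)\approx\Delta^{-\beta}$.*

*(b) If $k\ge1$ and $s\in\mathcal S_2$, then $\mathrm{OPT}^+(\beta h)=1-o(1)$. Furthermore, $\mathrm{OPT}(\beta h)=1-\beta/k+o_\Delta(1)$ for $\beta\le k$, and $\mathrm{OPT}(\beta h)\approx\Delta^{-(\beta-k)}$ for $\beta>k$.*

*(c) For all nine indices, $\mathrm{OPT}^-(\beta h)=\max\{1/2,\ 1-\beta/(2k)\}+o(1)$, where the maximum is read as $1/2$ if $k=0$. Allowing $o(n)$ additions does not change this value.*

Thus, in this regime, befriending is far more powerful than unfriending against $\mathcal S_1$. For $k\ge1$, the indices in $\mathcal S_2$ force the evaders to pay for almost every closed triad before reaching a small AUC. Against these two indices, a mixture of additions and removals can achieve what neither achieves alone.

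## Materials and Methods

### Specifying THS

Fix $c>0$ and $a\in(\Psi(c),1/2)$. Choose $g_\theta$ with mean $a_0\in(\Psi(c),a)$, so that $J_0=J(a_0)<c$. Let $X$ be Poisson with mean $\lambda$. Choose $\lambda$ large, an odd integer $q$ large, and $\varepsilon\in(0,1/3)$ small, so that

$$a_1:=a_0+(k+1)\max_j\Pr(X=j)+\frac2q<a,\qquad \frac{1+\varepsilon}{1-3\varepsilon}J_0<c.\tag{2}$$

None of these constants depends on $\Delta$.

**The target distribution.** Split $[0,1]$ into consecutive intervals of lengths $\Pr(X=0),\Pr(X=1),\dots$, and let $f(j)$ be the average of $g_\theta$ over interval $j$. Define $X^*$ by $\Pr(X^*=j)=f(j)\Pr(X=j)$. We aim for strangers to share $X$ hubs, and for partners to share at most $X^*$.

Independent copies of $X$ and $X^*$ are obtained by locating a uniform point $U$ and an independent point $U^*\sim g_\theta$ among the intervals. Since $X<X^*$ implies $U<U^*$, and $\Pr(U<U^*)=a_0$, we have

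$$\Pr(X\le X^*+k)\le a_1-2/q.\tag{3}$$

**The rounds.** Let $(X_\tau)_{0\le\tau\le\lambda}$ be a Poisson process of rate one. Let $Q$ be its law reweighted by $f(X_\lambda)$, a Doob transform. Put

$$\varphi(\tau,j)=\mathbb E f(j+X_{\lambda-\tau}),\qquad \kappa(\tau)=\mathbb E_Q\ln\varphi(\tau,X_\tau).$$

Under the original law, $\varphi(\tau,X_\tau)$ is a martingale bounded between positive constants, and $\kappa=\mathbb E[\varphi\ln\varphi]$. Hence $\kappa$ is continuous and nondecreasing, with $\kappa(0)=0$. Jensen's inequality gives $\kappa(\lambda)\le J_0$. Set

$$m=\frac{(1+\varepsilon)\Delta}{q},\quad M=\lfloor\Delta^{1-\varepsilon}\rfloor,\quad B=\Delta^{1-2\varepsilon},\quad \delta=\frac{(1-3\varepsilon)\ln\Delta}{m},\quad \mu=\delta\sqrt{\ln\Delta}.$$

Choose $0=\tau_0<\dots<\tau_t=\lambda$ so that each step has length at most $\mu$ and increases $\kappa$ by at most $\delta$. Superimposing one grid for each requirement gives

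$$t\le J_0/\delta+\lambda/\mu+2=(1+o_\Delta(1))J_0/\delta.$$

**The rule.** Divide the nodes, independently of the network, into $q$ classes of sizes differing by at most one. Class $i$ leads classes $i+1,\dots,i+(q-1)/2$ modulo $q$. Each pair of classes receives its own $t$ blocks of $M$ hubs, also fixed in advance, and its non-hub nodes act as follows.

For every hub $z$ in block $\ell$, each leader $v$ draws an independent Poisson number $\xi(v,z)$ with mean $\tau_\ell-\tau_{\ell-1}$. It befriends $z$ if $\xi(v,z)\ge1$.

A follower with more than $m$ partners in the leading class does nothing. Any other follower keeps a counter $x_i$, initially zero, for each such partner $v_i$. In round $\ell=1,\dots,t$ it defines

$$\Lambda(\zeta)=\prod_i\frac{\varphi(\tau_\ell,x_i+\zeta_i)}{\varphi(\tau_{\ell-1},x_i)}$$

and performs three steps:

1. Draw a vector $\zeta$ with density $\Lambda$ relative to independent Poisson coordinates of mean $\tau_\ell-\tau_{\ell-1}$.
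2. If $\Lambda(\zeta)\le B$, scan block $\ell$ in random order. Writing $\xi_z=(\xi(v_i,z))_i$, accept $z$ with probability $\Lambda(\xi_z)/B$ if $\Lambda(\xi_z)\le B$, and reject it otherwise. At the first acceptance, befriend $z$, replace $\zeta$ by $\xi_z$ and stop scanning.
3. Add $\zeta_i$ to $x_i$ for every $i$.

### Analyzing THS

Step 2 is rejection sampling from shared randomness, as used in communication complexity by Harsha et al. [9]. By construction, $x_i$ is at least the number of hubs that the follower shares with $v_i$. The following lemma, proved in Section S4, supplies the remaining properties.

**Lemma 1.** *Fix $H$ and a follower with at most $m$ partners in the leading class.*

*(a) Its counters evolve as independent copies of $(X_{\tau_\ell})_\ell$ under $Q$. In particular, each ends with the distribution of $X^*$.*

*(b) In each round it befriends a hub with probability $1-O((\ln\Delta)^{-1/2})$, and that hub is uniform in the block.*

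## Conclusion

We determined the asymptotically optimal AUC for nine local indices in random group networks with many hidden links per node. For seven indices, a local rule is asymptotically optimal at every fixed target below $1/2$. At budgets proportional to the number of hidden links, we found the exact exponent of decay, and an extra cost that only Adamic-Adar and Resource Allocation impose.

These results do not contradict the simulations in [2], where $\Delta$ is about one or smaller. They show that the advantage of removal observed there does not persist as $\Delta$ grows. Our strategies require cooperation across the network and create conspicuous hubs. As in [2], the seeker keeps using its index, although an AUC below $1/2$ would be informative to a seeker who reversed the ranking. We do not treat average precision or global indices. Finally, the strategy attaining $\Delta^{-\beta}$ is only shown to exist, and we leave open whether that exponent can be reached in polynomial time.

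## References

1. L. Lü and T. Zhou. Link prediction in complex networks: a survey. *Physica A*, 2011.
2. M. Waniek, K. Zhou, Y. Vorobeychik, E. Moro, T. P. Michalak and T. Rahwan. Attack tolerance of link prediction algorithms: how to hide your relations in a social network. arXiv:1809.00152. Journal version in *Scientific Reports*, 2019.
3. K. Zhou, T. P. Michalak, T. Rahwan, M. Waniek and Y. Vorobeychik. Attacking similarity-based link prediction in social networks. arXiv:1809.08368.
4. P. Dey and S. Medya. Manipulating node similarity measures in networks. arXiv:1910.11529.
5. S. Yu et al. Target defense against link-prediction-based attacks via evolutionary perturbations. arXiv:1809.05912.
6. A. Davoodi, R. Javadi and B. Omoomi. Sigma clique covering of graphs. arXiv:1503.02380.
7. F. Joos and L. Mattos. On the Prague dimension of sparse random graphs. arXiv:2512.08899.
8. M. E. J. Newman. Random graphs with clustering. *Physical Review Letters*, 2009.
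9. P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan. The communication complexity of correlation. *IEEE Transactions on Information Theory*, 2010.
10. M. Göös, T. Pitassi and T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.
11. A. Kupavskii and D. Zakharov. Spread approximations for forbidden intersections problems. *Advances in Mathematics*, 2024.
12. Á. Backhausz and B. Szegedy. On large-girth regular graphs and random processes on trees. *Random Structures & Algorithms*, 2018.
13. V. Dani and C. Moore. Independent sets in random graphs from the weighted second moment method. arXiv:1011.0180.
14. W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

## Organization of the Appendix

Section S1 defines the indices, and Section S2 lists standard properties of the random network. Sections S3, S4 and S5 prove Theorems 1, 2 and 3, respectively.

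## S1. Link Prediction Algorithms

Common Neighbours assigns the score $|N(v,w)|$. The other indices in $\mathcal S_1$ divide this number by a denominator:

| Index | Denominator |
|---|---|
| Salton | $\sqrt{d(v)d(w)}$ |
| Jaccard | $d(v)+d(w)-\lvert N(v,w)\rvert$ |
| Sørensen | $(d(v)+d(w))/2$ |
| Hub Promoted | $\min\{d(v),d(w)\}$ |
| Hub Depressed | $\max\{d(v),d(w)\}$ |
| Leicht-Holme-Newman | $d(v)d(w)$ |

Adamic-Adar sums $1/\ln d(z)$ over $z\in N(v,w)$, and Resource Allocation sums $1/d(z)$. In all nine cases, a pair without common neighbours scores zero, and every other pair has a positive score.

## S2. Properties of the Random Network

The following hold with high probability, by routine first and second moment calculations.

**Fact 1.** The true network has maximum degree at most $\ln n$. All but $o(n)$ of the pairs $e_i$ are *regular*: the group of $e_i$ has distinct members, it shares no pair with another group, and its other $k$ members are the only common neighbours of $e_i$ in $G$. In particular, $|H|=h-o(n)$.

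**Fact 2.** Every set of $\alpha n$ nodes meets at most $3\sqrt\alpha\,h$ of the pairs $e_i$, and $O(\sqrt\alpha\,n)$ groups. Indeed, the numbers of occurrences of the nodes in the $e_i$ have squares summing to $(\Delta^2+\Delta+o(1))n$, and Cauchy–Schwarz applies. The argument for groups is the same.

**Fact 3.** The degree distribution of $G$ converges to that of $kP+(k+1)P'$, where $P$ and $P'$ are independent Poisson variables with means $\Delta$ and $(\frac{k+2}{2p}-1)\Delta$. The average degree tends to

$$D_0=\Big(\frac{(k+1)(k+2)}{2p}-1\Big)\Delta.$$

Only a fraction $e^{-\Omega(\Delta)}$ of the nodes have degree outside $[D_0/2,2D_0]$.

We also use the standard fact that the neighbourhoods of fixed radius around finitely many random nodes and hidden links are asymptotically independent.

Both of our strategies attach new edges to a constant number of hubs. Any addition that would duplicate an edge, reveal a hidden link or create a loop is omitted. By Fact 1 this concerns $O(\ln n)$ nodes, which we ignore.

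## S3. Proof of Theorem 1

Counting all rewirings would charge about $\ln n$ nats to each edge, which is too much. Instead, we summarize a rewiring by a partition of the nodes that has low entropy and nearly determines the scores. We then show that no such partition can assign low ranks to random pairs. The splitting step is in the spirit of density-restoring partitions [10] and spread approximations [11]. The counting step resembles the entropy inequalities for random graphs in [12].

*Proof.* Fix a network, a rewiring and an index as in the theorem. Degrees and neighbourhoods refer to the rewired network, and all error terms are uniform over these choices. The *area* of a subset of $V^2$ is its size divided by $n^2$.

**Step 1: Hubs.** In this proof, a *hub* is any node of degree above $n^{3/4}$. There are $O(n^{1/4})$ hubs. The number of pairs with a common neighbour that is not a hub is at most $n^{3/4}\sum_zd(z)=o(n^2)$.

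Let $t(v)$ be the number of hubs adjacent to $v$. Hubs have $O(n^{11/12})$ original edges in total, and $O(n^{1/2})$ edges join two hubs. Hence

$$\sum_vt(v)\le\beta h+o(n).$$

Put $T=9(1+\beta\Delta)/\varepsilon^2$ and $\gamma=\varepsilon/(2T)$. The nodes with $t(v)>T$ form the *bad class*, which has size at most $\varepsilon^2n/18+o(n)$.

**Step 2: The partition.** Partition the other nodes by degree into *good classes*. While some hub is adjacent to a fraction $r\in[\gamma,1)$ of a good class, split that class into the neighbours and the non-neighbours of the hub.

Define the *cost* of a partition as $\sum_C|C|\ln(n/|C|)$. A nonnegative integer variable of mean $x$ has entropy at most $\ln(e(1+x))$. Labelling bad nodes by $0$ and other nodes by $1+d(v)$ shows that the initial cost is at most $n\ln(e(2+D+\beta\Delta))$.

Splitting $C$ raises the cost by $|C|\eta(r)\le r|C|\ln(e/\gamma)$. Charge $\ln(e/\gamma)$ to each of the $r|C|$ incidences between the hub and $C$. No incidence $(v,z)$ is charged twice, because afterwards $z$ is adjacent to the whole class of $v$. Since $e/\gamma\le50(1+\beta\Delta)/\varepsilon^3$, the final cost is at most $Ih+o(n)$.

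Each node in a class smaller than $n^{2/3}$ contributes at least $\frac13\ln n$ to the cost, so there are $o(n)$ such nodes. Merge these classes into the bad class. This does not increase the cost, and it leaves at most $n^{1/3}$ good classes.

**Step 3: Scores within a cell.** A *cell* is a product $C\times C'$ of two classes, and it is *good* if both classes are. Let $Z(C)$ be the set of hubs adjacent to all of a good class $C$. Every other hub is adjacent to less than a fraction $\gamma$ of $C$.

Choose $(v,w)$ uniformly from a good cell $C\times C'$. The probability that they share a hub outside $Z(C)\cap Z(C')$ is at most

$$\gamma\,\mathbb Et(w)+\gamma\,\mathbb Et(v)\le2\gamma T=\varepsilon.$$

Call a pair in this cell *clean* if it is a non-edge outside $H$ and $N(v,w)=Z(C)\cap Z(C')$. By Step 1, any union of good cells with area $A$ contains clean pairs of area at least $(1-\varepsilon)A-o(1)$.

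By monotonicity, the clean pairs of a cell have equal scores, and no non-edge in the cell scores less. Arrange the cells in *levels*. Good cells without clean pairs form the lowest level, whose area is $o(1)$. The other good cells follow in order of their clean scores, with equal scores sharing a level. The remaining cells form the highest level.

For $e\in V^2$, let $u(e)$ be the area of the levels below that of $e$, plus half the area of its own level. Every hidden link in a good cell then satisfies

$$\operatorname{rank}(e)\ge(1-\varepsilon)u(e)-o(1).\tag{4}$$

**Step 4: Counting.** A multinomial coefficient is at most the exponential of the corresponding cost. Moreover, there are $e^{o(n)}$ choices of class sizes, and $e^{o(n)}$ arrangements of $O(n^{2/3})$ cells in levels. Therefore $u$ belongs to a family of at most $e^{Ih+o(n)}$ functions, and this family does not depend on $H$.

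Fix one function in the family. For uniform $e\in V^2$, the value $u(e)$ is distributed as the midpoint of the interval containing a uniform point, in a fixed partition of $[0,1]$ into intervals. Jensen's inequality gives $\mathbb Ee^{-\vartheta u(e)}\le\int_0^1e^{-\vartheta x}dx$.

Let $h'=\lceil(1-\varepsilon)h\rceil$. By (1) and Markov's inequality, the average of $u$ over $h'$ specified pairs $e_i$ is at most $a$ with probability at most $e^{-h'J(a)}$. The probability that this happens for some function and some $h'$ pairs is therefore at most

$$\exp\big(h[I+\eta(\varepsilon)-(1-\varepsilon)J(a)]+o(n)\big).$$

This tends to zero for every fixed positive $a<\Psi\big((I+\eta(\varepsilon))/(1-\varepsilon)\big)$.

The first assertion of Fact 2 depends only on the $e_i$. It shows that the bad class meets at most $\varepsilon h/\sqrt2+o(n)$ of them. Since only $o(n)$ of the $e_i$ are loops or repetitions, at least $h'$ distinct hidden links lie in good cells. Their average value of $u$ exceeds $a$, so (4) gives $\mathit{AUC}\ge(1-\varepsilon)^2a-o(1)$. Letting $a$ approach its bound completes the proof. ∎

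For a random group network and large $\Delta$, take $D=D_0+1$ and $\varepsilon=1/\ln\Delta$. If $\beta=c/\ln\Delta$, then $I=c+o_\Delta(1)$. If $\beta$ is bounded, then $I\le\beta\ln\Delta+O(\ln\ln\Delta)$. Thus, with any number of removals,

$$\mathit{AUC}\ge\Psi(c)-o_\Delta(1)\quad\text{after at most }ch/\ln\Delta\text{ additions},\tag{5}$$

$$\mathit{AUC}\ge\Delta^{-\beta}(\ln\Delta)^{-O(1)}\quad\text{after at most }\beta h\text{ additions}.\tag{6}$$

## S4. Proof of Theorem 2

*Proof of Lemma 1.* Given the earlier rounds, the vectors $\xi_z$ in the current block are independent and have the reference Poisson law of Step 1. An accepted vector has density proportional to $\Lambda\mathbf 1_{\{\Lambda\le B\}}$, which is the law of $\zeta$ given $\Lambda(\zeta)\le B$. Given that event, the scan is independent of $\zeta$. Step 2 therefore preserves the law of $\zeta$. Since $\Lambda$ is the transition density of independent processes under $Q$, part (a) follows.

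Let $y$ be the probability that $\Lambda(\zeta)\le B$, given the counters. Each hub is accepted with probability $y/B$. The probability of befriending no hub is thus

$$1-y+y(1-y/B)^M\le1-y+B/M.$$

By (a), $\ln\Lambda(\zeta)$ is unconditionally a sum of at most $m$ independent copies of

$$\ln\varphi(\tau_\ell,X_{\tau_\ell})-\ln\varphi(\tau_{\ell-1},X_{\tau_{\ell-1}})$$

under $Q$. Each term is bounded and has mean between $0$ and $\delta$. It is $O(\mu)$ unless the process jumps, which has probability $O(\mu)$. The sum therefore has mean at most $(1-3\varepsilon)\ln\Delta$ and variance $O(m\mu)=O((\ln\Delta)^{3/2})$.

As $\ln B=(1-2\varepsilon)\ln\Delta$, Chebyshev's inequality gives $\mathbb E(1-y)=O((\ln\Delta)^{-1/2})$. Also $B/M=O(\Delta^{-\varepsilon})$. The chosen hub is uniform by symmetry, which proves (b). ∎

*Proof of Theorem 2.* In view of (5), it suffices to prove the statement about THS, and we may assume $a<1/2$. Note that a follower has more than $m$ partners in a given class with probability $o_\Delta(1)$.

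**Budget.** Each node follows $(q-1)/2$ classes, so followers add at most

$$\frac{nqt}{2}\le(1+o_\Delta(1))\frac{1+\varepsilon}{1-3\varepsilon}\cdot\frac{J_0h}{\ln\Delta}$$

edges. Leaders act independently and, with high probability, add at most $nq\lambda M=O(n\Delta^{1-\varepsilon})$ edges. By (2), the total is at most $ch/\ln\Delta$ for large $\Delta$.

**Common neighbours.** Choose a random hidden link $e$ and an independent random pair $e'$. Except with probability $2/q+o(1)$, each of them joins two different classes. Condition on this event.

By Fact 1 and Lemma 1(a), the number of common neighbours of $e$ is stochastically at most $X^*+k$, apart from an event of probability $o(1)$.

The leader $v$ of $e'$ is a partner of its follower with probability $o(1)$. Otherwise, the numbers $\xi(v,z)$ are independent of the follower's decisions. Given those decisions, their sum over the chosen hubs is Poisson, with mean $\lambda$ minus the total length of the rounds in which no hub was chosen. By Lemma 1(b), this length has expectation $o_\Delta(1)$. The sum equals the number of shared hubs unless a term exceeds one, which has probability at most $\lambda\mu$. Hence the number of common neighbours of $e'$ is within $o_\Delta(1)$ of $X$ in total variation.

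The two counts are asymptotically independent. By (3), $e'$ has strictly more common neighbours than $e$ with probability at least $1-a_1-o_\Delta(1)$.

**Scores.** A non-hub node gains $O(\Delta/\ln\Delta)$ edges in expectation. By Facts 2 and 3, all four endpoints have degree $(1+o_\Delta(1))D_0$ with probability $1-o_\Delta(1)$. The two counts are integers that are bounded in probability as $\Delta\to\infty$. A strict inequality between them therefore survives division by the denominators of Section S1, except with probability $o_\Delta(1)$.

For $k=0$ and $s\in\mathcal S_2$, all common neighbours of $e$ and $e'$ are hubs, except with probability $o(1)$. By Lemma 1(b) and $\mu M=o_\Delta(1)$, every hub has expected degree $(1+o_\Delta(1))n/(qM)$. The decisions of two random nodes are asymptotically independent, so these degrees concentrate by Chebyshev's inequality. All hubs thus have the same weight up to a factor $1+o_\Delta(1)$, and the strict inequality survives again.

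**Concentration.** The conditions on counts and endpoint degrees used above depend only on neighbourhoods of fixed radius around $e$ and $e'$, and on the random choices made there. They are asymptotically independent for two samples of $(e,e')$, so the fraction of samples satisfying them has variance $o(1)$. With high probability, then, $\mathit{AUC}\le a_1+o_\Delta(1)$, which is below $a$ for large $\Delta$. ∎

## S5. Proof of Theorem 3

To reach a polynomially small AUC, we give almost every pair many common hubs, and almost every hidden link none. This requires large independent sets of $H$ that cover pairs evenly. We obtain them from the weighted second moment method, using the weights of Dani and Moore [13].

**Lemma 2.** *Fix $\beta>0$ and an integer $j\ge0$. For sufficiently large $\Delta$, with high probability there are $K=K(\Delta,\beta)$ subsets of $V$, of total size at most $\beta h$, such that:*

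*(i) only $o(n)$ hidden links are contained in any of the sets;*

*(ii) at most a fraction $3e^{-\beta\Delta/6}$ of the nodes lie in more than $\beta\Delta$ sets;*

*(iii) at most a fraction $\Delta^{-\beta}(\ln\Delta)^{O(1)}$ of the pairs are contained in $j$ or fewer sets.*

*Proof.* Put $\rho=2(\ln\Delta-\ln\ln\Delta-1)/\Delta$, and treat $\rho n$ as an integer. For a set $S$ of size $\rho n$, define

$$\chi_S=\frac{\mathbf 1_S-\rho}{1-\rho},\qquad W_S=\prod_{i=1}^h\big(1-\chi_S(v_i)\chi_S(w_i)\big),$$

where $e_i=(v_i,w_i)$. Then $W_S\ge0$, and $W_S=0$ if $S$ contains some $e_i$. Since $\chi_S$ has mean zero, $\mathbb EW_S=1$.

For two such sets, put $\omega=|S\cap S'|/n$ and $Y=\sqrt n(\omega-\rho^2)$. Then

$$\mathbb E[W_SW_{S'}]=\Big(1+\frac{(\omega-\rho^2)^2}{(1-\rho)^4}\Big)^h\le e^{c_1Y^2},\qquad c_1=\frac{\Delta}{2(1-\rho)^4}.$$

We use the following bound of Hoeffding [14, Theorems 1 and 4]. The average of $L$ samples without replacement from a $\{0,1\}$-valued population of mean $x$ exceeds $x$ by at least $y$ with probability at most $e^{-Ly^2\sigma(x)}$. Here $\sigma(x)=\frac{1}{1-2x}\ln\frac{1-x}{x}$ for $x<1/2$, and $\sigma(x)=\frac1{2x(1-x)}$ otherwise.

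For small $\rho$, both $\sigma(\rho)$ and $\sigma(1-\rho)$ are at least $\ln(1/\rho)$. For independent uniform $S$ and $S'$, this gives

$$\Pr(|Y|\ge y)\le2e^{-c_2y^2},\qquad c_2=\frac{\ln(1/\rho)}\rho.$$

We have $\rho c_1=\ln\Delta-\ln\ln\Delta-1+o_\Delta(1)$ and $\rho c_2\ge\ln\Delta-\ln\ln\Delta-\ln2$. Hence $c_1<c_2$ for large $\Delta$.

Let $\overline W$ be the average of $W_S$ over all $S$, and let $F$ be the average of $W_SW_{S'}Y^2$ over all $S,S'$. It follows that $\mathbb E\overline W^2$ and $\mathbb EF$ are at most some $C$ independent of $n$. By the Paley–Zygmund and Markov inequalities, with probability at least $1/(8C)$ we have both $\overline W\ge1/2$ and $F\le8C^2$.

On this event, let $\nu$ be the distribution on sets proportional to $W_S$. Two independent samples from $\nu$ satisfy $\mathbb EY^2\le32C^2$. Over all $(v,w)\in V^2$, the numbers $\nu(v,w\in S)$ have mean $\rho^2$ and mean square $\mathbb E\omega^2=\rho^4+o(1)$. All but $o(n^2)$ of them therefore equal $\rho^2+o(1)$. Likewise, the numbers $\nu(v\in S)$ have mean $\rho$ and mean square $\mathbb E\omega=\rho^2+o(1)$, so all but $o(n)$ equal $\rho+o(1)$.

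Draw $K=\lfloor\beta\Delta/(2\rho)\rfloor-1$ sets independently from $\nu$. Their total size is at most $\beta h$. By the Chernoff bound, the expected fraction of nodes in more than $\beta\Delta$ sets is at most $e^{-\beta\Delta/6}+o(1)$. The expected fraction of pairs in at most $j$ sets is at most $\pi+o(1)$, where

$$\pi=(1+K\rho^2)^j(1-\rho^2)^{K-j}\le\Delta^{-\beta}(\ln\Delta)^{O(1)},$$

because $K\rho^2=\beta(\ln\Delta-\ln\ln\Delta)+O(1)$.

Call a family of $K$ sets of size $\rho n$ *balanced* if these two fractions are at most $3e^{-\beta\Delta/6}$ and $3\pi$. This notion does not depend on $H$. By Markov's inequality, on the event above some balanced family has no $e_i$ inside any of its sets.

Let $\Phi$ be the minimum, over balanced families, of the number of $e_i$ contained in some set. Changing one $e_i$ changes $\Phi$ by at most one, and $\Pr(\Phi=0)\ge1/(8C)$. The bounded differences inequality gives $\mathbb E\Phi=O(\sqrt n)$, so $\Phi=o(n)$ with high probability. ∎

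To *install* these sets, we join each of them to its own hub.

*Proof of Theorem 3.*

**(a)** The lower bound is (6). For the upper bound with $s\in\mathcal S_1$, put $R=4+2\beta p/(1-p)$ and install the sets of Lemma 2 with $j=\lfloor R^2k\rfloor$.

Call a node *typical* if its original degree lies in $[D_0/2,2D_0]$ and it lies in at most $\beta\Delta$ sets. Since $D_0\ge(1/p-1)\Delta$, its new degree lies in $[D_0/2,RD_0/2]$. By (ii) and Facts 2 and 3, only a fraction $e^{-\Omega(\Delta)}$ of the pairs, and of the hidden links, have an atypical end.

Among pairs of typical nodes, each denominator in Section S1 varies by a factor of at most $R^2$. By (i) and Fact 1, all but $o(n)$ hidden links still have exactly $k$ common neighbours. Those with typical ends score strictly below every typical pair contained in more than $j$ sets. By (iii), the AUC is at most $\Delta^{-\beta}(\ln\Delta)^{O(1)}$.

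If $k=0$ and $s\in\mathcal S_2$, take $j=0$. Almost all hidden links score zero, and every pair inside a set has a positive score, so the same bound holds.

**(b)** Consider any rewiring with $r$ removals and $O(n)$ additions. The closed triads of regular links are edge-disjoint, so at least $h-r/k-o(n)$ hidden links retain a common neighbour from their group. Only $o(n)$ nodes have degree above $\ln n$. By Fact 2, all but $o(n)$ of these links therefore score at least $1/\ln\ln n$ under Adamic-Adar, and at least $1/\ln n$ under Resource Allocation.

In contrast, as in Step 1 of Section S3, all but $o(n^2)$ pairs have no common neighbour of degree at most $n^{3/4}$. All but $o(n^2)$ pairs also have endpoints of degree at most $\sqrt{\ln n}$. The scores of such pairs are $O(1/\sqrt{\ln n})$ and at most $n^{-3/4}\sqrt{\ln n}$, respectively. Hence

$$\mathit{AUC}\ge1-\frac r{kh}-o(1).\tag{7}$$

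This proves the claim about $\mathrm{OPT}^+$, and the lower bound for $\beta\le k$.

For $\beta>k$, we may assume that $\mathit{AUC}\le1/\ln\Delta$, since otherwise the lower bound is immediate. Then (7) leaves at most $(\beta-k+2k/\ln\Delta)h$ modifications for additions, and (6) gives $\mathit{AUC}\ge\Delta^{-(\beta-k)}(\ln\Delta)^{-O(1)}$.

For the upper bounds, *clear* a regular link by removing one edge from each of its $k$ closed triads. If $\beta>k$, clear every regular link and install the sets of Lemma 2 with parameters $\beta-k$ and $j=0$. Almost all hidden links then score zero, and (iii) gives the claim.

If $\beta\le k$, fix $\beta'\in(0,\beta)$. Clear $\lfloor(\beta-\beta')h/k\rfloor$ regular links and install the sets with parameters $\beta'$ and $j=0$. The AUC is at most $1-(\beta-\beta')/k+o_\Delta(1)$, and $\beta'$ can be taken arbitrarily small.

**(c)** After $o(n)$ additions and any removals, Fact 1 gives $\sum_zd(z)^2=o(n^2)$. All but $o(n^2)$ pairs therefore score zero. A hidden link has rank $1-o(1)$ if it has a common neighbour, and rank $1/2-o(1)$ otherwise.

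For $k\ge1$, at most $\beta h/k+o(n)$ hidden links can be left without a common neighbour. Clearing as many regular links as the budget permits leaves $\min\{h,\beta h/k\}-o(n)$ in that state, which gives the stated value. For $k=0$, the original network already attains $1/2+o(1)$. ∎
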